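# Gaussian Composition Is Nearly Exact for Differentially Private Coordinate Descent, Despite Hidden Iterates and Periodic Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private optimizers are usually analyzed as if they published every iterate, although they publish a single model. For noisy gradient descent on strongly convex objectives this is very wasteful, since the privacy loss of the final model stays bounded during training. In this paper, we determine how much can be saved for Differentially Private Coordinate Descent (DP-CD), which also restarts periodically from an average of its iterates. We show that, asymptotically, hiding and averaging together reduce the required noise variance by a factor of at most $\min(2,1+\mu/2)$, where $\mu$ is the ratio of strong convexity to coordinate-wise smoothness. This holds in dimension $p$ for runs as long as $\exp(p^{\Omega(1)})$. The proof constructs a nearly quadratic objective on which DP-CD accumulates a nearly optimal membership test and stores the result in its output.

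## 1 Introduction

A model fitted to personal data can reveal that data. The usual safeguard is to minimize the empirical risk under a differential privacy (DP) constraint. We consider the composite problem

$$
\min_{w\in\mathbb R^p} F(w)=f(w)+\psi(w),\qquad f(w)=\frac1n\sum_{i=1}^n\ell(w;d_i),\tag{1}
$$

where the loss $\ell$ is convex and the regularizer $\psi$ is convex and separable.

Mangold et al. (2022) solve (1) with DP-CD. It runs $T$ epochs of $K$ noisy coordinate updates, and starts each epoch from the average iterate of the previous one. Their privacy theorem composes $N=TK$ Gaussian mechanisms. The noise variance is thus proportional to $N$, and so is the noise term of their utility bound.

This analysis protects the whole trajectory, and there are two reasons to expect it to be loose for the output. First, noisy gradient descent forgets its past on strongly convex objectives, so that its noise can be chosen independently of the number of steps (Chourasia et al., 2021; Altschuler and Talwar, 2022; Bok et al., 2024). Second, each restart of DP-CD discards most of the effect of the latest updates.

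In this paper, we show that composition is nevertheless nearly exact. Let $\sigma_*^2$ be the variance prescribed by exact Gaussian composition. For step size $\gamma/M$ and strong convexity $\mu M$, the smallest variance that makes the output private in the worst case lies between

$$
(1-o(1))\,\frac{2+\gamma\mu}{2+2\gamma\mu}\,\sigma_*^2\qquad\text{and}\qquad\sigma_*^2 .
$$

Our contributions are the following:

1. We prove this lower bound for DP-CD with the step size and averaging period of its strongly convex analysis. The dimension need only be polylogarithmic in $N$.
2. We show that the output can reveal a weighted sum of the noise drawn over the whole run, with error $o(\sqrt N)$, although averaging is applied $T$ times.
3. We deduce that no worst-case privacy analysis can remove the term linear in $T$ from the utility bound of DP-CD.

Section 2 gives background, Section 3 states the results, and Section 4 builds the hard instance. Sections 5 and 6 discuss related work and open questions. Complete proofs are in the appendices.

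## 2 Preliminaries

**Regularity assumptions.** We fix $L,M,\mu>0$ and take $\psi(w)=\frac{\mu M}{2}\|w\|_2^2$. A loss is *admissible* if each $\ell(\cdot;d)$ is convex and differentiable and, for all $w$, $j$ and $t$,

$$
|\nabla_j\ell(w;d)|\le L,\qquad |\nabla_j\ell(w+te_j;d)-\nabla_j\ell(w;d)|\le M|t| .
$$

**Remark 2.1.** This is the usual coordinate-wise smoothness (Nesterov, 2012). The definition displayed by Mangold et al. (2022) is stronger, as it requires a quadratic upper bound in every direction. Their descent lemma uses only coordinate directions, and the constants they give for linear models are the coordinate-wise ones. Our instance satisfies the stronger inequality with constant $pM$, but not with $M$.

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D')\in E]\le e^\epsilon\Pr[\mathcal A(D)\in E]+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record. We assume $0<\epsilon\le1$ and $0<\delta<1/3$.

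Let $\overline\Phi$ be the standard normal tail function, and define $\nu_*$ and $t_*$ by

$$
\overline\Phi(t_*-\nu_*)-e^\epsilon\,\overline\Phi(t_*)=\delta,\qquad t_*=\epsilon/\nu_*+\nu_*/2.\tag{2}
$$

A Gaussian mechanism is $(\epsilon,\delta)$-DP exactly when its sensitivity is at most $\nu_*$ times its noise scale (Balle and Wang, 2018). Under adaptive composition, the squares of these ratios add (Dong et al., 2022). We will use

$$
\epsilon/\sqrt{3\log(1/\delta)}\le\nu_*<2.
$$

The first inequality is the calibration in Mangold et al. (2022, Appendix B). The second holds because $\overline\Phi(-1)-e\,\overline\Phi(1)>1/3$.

## 3 Privacy of the Output of DP-CD

### 3.1 The Algorithm

An epoch of DP-CD starts from a point $\theta^0$. At step $k=0,\dots,K-1$, it draws a uniform coordinate $J$ and $\xi\sim\mathcal N(0,1)$, and changes that coordinate only:

$$
\theta^{k+1}_J=\frac1{1+\gamma\mu}\Big(\theta^k_J-\frac\gamma M\big(\nabla_Jf(\theta^k)-\sigma\xi\big)\Big).
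$$

The next epoch starts from $\frac1K\sum_{k=1}^K\theta^k$. The output $w_{priv}$ is the average computed in the last of $T$ epochs. For strongly convex problems, Mangold et al. take $\gamma=1$ and $K=2p(1+1/\mu)$.

Each of the $N=TK$ partial derivatives has sensitivity $2L/n$. The whole trajectory is therefore $(\epsilon,\delta)$-DP as soon as

$$
\sigma\ge\sigma_*:=\frac{2L\sqrt N}{n\nu_*}.
$$

### 3.2 Lower Bound on the Noise

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, for all $\mu>0$, $\gamma\in(0,1]$, $\rho_0\ge1$ and $\eta\in(0,1)$, the following holds for some $C=C(\mu,\gamma,\rho_0,\eta)$. Let $\Lambda=\lceil C\log(N/\delta)/\epsilon\rceil$ and $n\ge2$, and assume*

$$
p/\rho_0\le K\le\rho_0p,\qquad \min(p,T)\ge\Lambda^{C_0},\qquad 0<\sigma\le\frac{\eta L}{8\Lambda}.
$$

*If*

$$
\sigma^2\le(1-\eta)\,\frac{2+\gamma\mu}{2+2\gamma\mu}\,\sigma_*^2,\tag{3}
$$

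*then there are an admissible loss and an initial point for which $w_{priv}$ is not $(\epsilon,\delta)$-DP.*

*Sketch of Proof.* (Complete proof in Appendices A to C.) We store the bits of a counter in the empirical variances of a few small blocks of coordinates. The counter advances at a speed modulated by the sum of the remaining coordinates. Its final position thus records a time integral of that sum, which is a nearly optimal test statistic.

Averaging distorts this integral. However, it also makes the variance of a reference block vary periodically, which tells the objective how far the current epoch has progressed. We use this to undo the distortion. Finally, the counter pauses at each value and the iterate forgets almost everything else, so the errors grow only like $\sqrt N$. ∎

The condition $\sigma\le\eta L/(8\Lambda)$ says that the noise is somewhat smaller than the gradient bound. It follows from (3) when $n\ge16\Lambda\sqrt N/(\eta\nu_*)$. For fixed $\epsilon$, the theorem allows both $N$ and $1/\delta$ to be as large as $\exp(p^{\Omega(1)})$.

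### 3.3 Consequence for Utility

**Corollary 3.2.** *Let $p,K,T$ be as in Theorem 3.1 with $\eta=1/2$, and let $n\ge32\Lambda\sqrt N/\nu_*$. Suppose that $\sigma>0$ makes $w_{priv}$ $(\epsilon,\delta)$-DP for all admissible losses and initial points. Then, on every admissible problem,*

$$
\mathbb E[F(w_{priv})-\min F]\ge c(\mu,\gamma,\rho_0)\,\frac{pL^2\,TK}{Mn^2\nu_*^2}.
$$

As $\delta\to0$, we have $\nu_*^{-2}\sim2\log(1/\delta)/\epsilon^2$. The corollary then matches, up to the constant $c$, the noise term in the strongly convex bound of Mangold et al. (2022, Appendix C).

### 3.4 Comparison with Noisy Gradient Descent

On our instance, $F$ is $\mu M$-strongly convex and $(p+\mu)M$-smooth. Consider noisy gradient descent with step size $1/((p+\mu)M)$. By Bok et al. (2024, Theorem 4.2), its last iterate is at least as private as a Gaussian mechanism with ratio $\frac{2L\sqrt p}{n\sigma}\sqrt{(1+c)/(1-c)}$, where $c=p/(p+\mu)$, however long it runs.

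The table gives the resulting variances in units of $(2L/(n\nu_*))^2$. The gap between the two algorithms can reach $\exp(p^{\Omega(1)})$.

| Algorithm | Noise variance |
|---|---|
| Noisy gradient descent, last iterate | $2p(1+p/\mu)$ suffices |
| DP-CD, all iterates | $N$ suffices |
| DP-CD, output only (this paper) | $(1-o(1))\frac{2+\gamma\mu}{2+2\gamma\mu}N$ is necessary |

## 4 The Hard Instance

### 4.1 A Normalized Statement

Given a potential $U$, consider the chain that adds

$$
y_t=\xi_t-\nabla_{J_t}U(x^t)
$$

to coordinate $J_t$ at step $t$, and restarts from the epoch average every $K$ steps. When $K$ divides $t$, $x^t$ denotes the state after the restart.

**Proposition 4.1.** *Fix $\lambda\in(0,1)$, $\rho_0\ge1$ and $\eta\in(0,1/2)$. Let $\Lambda\ge\log N$ be a sufficiently large integer, and assume $p/\rho_0\le K\le\rho_0p$ and $\min(p,T)\ge\Lambda^{C_0}$. There exist a smooth $U$, a point $x^0$, a function $\widehat Y$, a number $V\in[N/4,\,2N/(2-\lambda)]$, and weights $\omega_t$ depending only on $J_0,\dots,J_{N-1}$, such that:*

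1. *Everywhere, $\nabla^2U\succeq(\lambda-1/\Lambda)I$ and $\nabla^2_{jj}U\le\lambda+1/\Lambda$.*
2. *With probability at least $1-e^{-\Lambda}$, all iterates satisfy $\|x^t\|_\infty\le\Lambda$ and $\|\nabla U(x^t)-\lambda x^t\|_\infty\le2$, and*

$$
\Big|\widehat Y(x^N)-\sum_{t<N}\omega_t\xi_t\Big|\le\frac{\sqrt N}\Lambda,\qquad
\sum_{t<N}\omega_t\ge(1-\eta)N,\qquad
\Big|\sum_{t<N}\omega_t^2-V\Big|\le\frac N{\Lambda^2}.
$$

From now on, multiplicative constants may depend on $\lambda,\rho_0,\eta$, while exponents of $\Lambda$ are absolute. We set

$$
\rho=K/p,\qquad a=\Lambda^{-6},\qquad h=\Lambda^{-18},\qquad \alpha=p^{-1/4},\qquad q=2\lfloor p/\Lambda^3\rfloor .
$$

We split the coordinates into three kinds:

- blocks $B_0,\dots,B_{2\Lambda}$ of size $q$, where $B_0$ is a reference and each other block stores one bit;
- a *trigger* $x_p$;
- a *sensor* $B_*$, which holds the remaining $(1-O(\Lambda^{-2}))p$ coordinates.

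Define

$$
R_i=\sum_{j\in B_i}x_j,\qquad Q_i=\frac1q\sum_{j\in B_i}x_j^2,\qquad z=\frac1{\sqrt p}\sum_{j\in B_*}x_j .
$$

### 4.2 Controlling the Variance of a Block

A term $\frac a2R_i^2$ in the potential keeps $R_i$ small, so it carries little energy. Its coefficient still affects $Q_i$, because each update in $B_i$ receives the extra kick $-aR_i$. We can thus steer $Q_i$ by letting this coefficient depend slightly on the state, without losing convexity.

Call $s=k/K$ the *phase* of step $k$ of an epoch. The increment made at phase $s$ enters the epoch average with weight $1-s$. Let $\bar x$ be the starting point of the epoch plus the weighted increments made so far. A restart replaces $x$ by $\bar x$.

Appendix C shows that the block averages $Q,P,S$ of $x_j^2$, $x_j\bar x_j$, $\bar x_j^2$ approximately solve

$$
\begin{aligned}
\dot Q&=\rho\,(\Sigma-2\lambda Q),\\
\dot P&=\rho\,\big((1-s)(\Sigma-\lambda Q)-\lambda P\big),\\
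\dot S&=\rho\,\big((1-s)^2\Sigma-2\lambda(1-s)P\big),
\end{aligned}
\qquad \Sigma=\frac{2(1+\lambda^2Q)}{2-a(s)}.\tag{4}
$$

Here $a(s)$ is the current coefficient and $Q(0)=P(0)=S(0)$. The next epoch starts from $S(1)$.

**Lemma 4.2.** *For $a(s)\equiv a$, system (4) has a unique solution with $S(1)=Q(0)$. Let $\bar Q$ be its first component. There are a number $\pi_0\in[c,1-c]$ and functions $\widetilde Q,\kappa,\pi$ on $[0,1]$ with*

$$
\bar Q,\ \bar Q',\ \widetilde Q,\ \kappa\ge c,\qquad \pi(s)\ge c(1-s)^2,\qquad \pi_0+\int_0^1\pi=1,
$$

*for which the following holds. Let $a(s)=a+\alpha G(s)$ with $0\le G\le1$, and let $Q(0)=\bar Q(0)+\alpha\widetilde Q(0)u(0)$ with $|u(0)|\le2$. Then, up to $O(\alpha^2)$,*

$$
Q(s)=\bar Q(s)+\alpha\widetilde Q(s)u(s),\qquad S(1)=\bar Q(0)+\alpha\widetilde Q(0)u^+,
$$

*where*

$$
\dot u=\kappa\,(G-u),\qquad u^+=\pi_0u(0)+\int_0^1\pi G.\tag{5}
$$

*The four functions are smooth, with derivatives of each fixed order bounded uniformly in $a$ and $\rho$.*

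Let $W(s)=\pi(s)+\kappa(s)\int_s^1\pi$ and $\overline W=\int_0^1W$. Writing $G=u+(G-u)$ in (5) and using Fubini's theorem gives

$$
u^+-u(0)=\int_0^1W\,(G-u).\tag{6}
$$

### 4.3 The Potential

**Reading the state.** Fix a smooth $b:[0,1]\to[0,1]$ that vanishes near both endpoints and satisfies $\int b\ge1-\eta/2$. Put $\beta=\lambda b-b'/\rho$.

Since $\bar Q'\ge c$, the value $\bar Q(s)$ determines $s$. We can therefore choose smooth functions $A_1,A_2$, with bounded supports and bounded $C^2$ norms, such that

$$
A_1(\bar Q(s))=1/\widetilde Q(s),\qquad A_2(\bar Q(s))=c_0\,\beta(s)/W(s).
$$

The constant $c_0>0$ is taken small enough that $|A_2|\le1/2$. Let $\chi:\mathbb R\to[-2,2]$ be smooth, compactly supported, and equal to the identity on $[-1,1]$. For $1\le i\le2\Lambda$, set

$$
u_i(x)=A_1(Q_0)\,\Lambda\,\chi\Big(\frac{Q_i-Q_0}{\Lambda\alpha}\Big),\qquad \zeta(x)=A_2(Q_0)\,\chi(z/\Lambda)\in[-1,1].
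$$

**The counter.** Let $v_0=0,v_1,\dots$ be a Gray code, that is, a Hamiltonian path in $\{0,1\}^{2\Lambda}$. Edge $l$ flips bit $i_l$, and $r_l=\langle u-v_l,v_{l+1}-v_l\rangle$ is the position along it.

We say that $u$ is *aligned* with edge $l$ if $|u_i-v_{l,i}|\le h/\Lambda$ for all $i\ne i_l$. *Rule $l$ applies* if $u$ is aligned with edge $l$ and one of the following holds:

- $h<r_l\le1-4h$;
- $|r_l|\le h$ and $\operatorname{dist}(x_p,\mathbb Z)\le\Lambda^{-3}$.

At most one rule applies at any point, because the first case determines the edge and the second determines its starting vertex. When rule $l$ applies, let

$$
G^0(u,\zeta,x_p)=v_l+\big(r_l+h(2+\zeta)\big)(v_{l+1}-v_l).\tag{7}
$$

Otherwise, let $G^0$ be a vertex nearest to $u$.

Let $G$ be the convolution of $G^0$, in the variables $(u,x_p)$, with a product of smooth even densities rescaled to $[-\Lambda^{-22},\Lambda^{-22}]$. Then $G\in[0,1]^{2\Lambda}$, and its first and second derivatives are at most $\Lambda^{O(1)}$. Formula (7) remains exact for $G$ wherever rule $l$ applies on the whole averaging cube.

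**The potential.** We define

$$
U(x)=\frac\lambda2\|x\|_2^2+\frac a2\sum_{i=0}^{2\Lambda}R_i^2+\frac{\alpha}{2a^2}\sum_{i=1}^{2\Lambda}G_i\big(u(x),\zeta(x),x_p\big)\,\chi(aR_i)^2.\tag{8}
$$

It is uniformly within $\Lambda^{O(1)}p^{-1/4}$ of a quadratic. In each block, half the entries of $x^0$ equal $\sqrt{\bar Q(0)}$ and half equal $-\sqrt{\bar Q(0)}$. Its other entries are zero.

## 5 Related Work

**Private coordinate descent.** The greedy and block variants of DP-CD (Mangold et al., 2023; Maranjyan et al., 2024) also calibrate their noise by composition. The lower bounds of Mangold et al. (2022) concern the risk of arbitrary private algorithms. They do not say how much noise a given run of DP-CD needs.

**Hidden iterates.** Privacy amplification by iteration is due to Feldman et al. (2018). Bounds that converge with the number of steps were obtained by Chourasia et al. (2021), Ye and Shokri (2022) and Altschuler and Talwar (2022). Bok et al. (2024) found the exact privacy of noisy gradient descent on strongly convex losses, and Chien et al. (2025) proved convergent bounds for a zeroth-order method.

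The closest negative result is that of Annamalai (2024). It makes composition tight for DP-SGD with a non-convex loss that writes a test statistic into the leading digits of the iterate. We borrow the goal of storing the statistic. That storage method is unavailable here, since strong convexity keeps our iterates near the minimizer.

**Coordinate-wise sampling.** Within an epoch, DP-CD is the random coordinate Langevin algorithm, which Ding et al. (2021) analyze with steps limited by global smoothness. For the exact Gibbs sampler, coordinate-wise smoothness and strong convexity already give entropy contraction (Ascolani et al., 2024). Our construction exploits the discretization bias that separates the two.

**Techniques.** The idea that a state-dependent temperature can change which states are stable goes back to Landauer (1975). We also use perturbed test functions (Kushner, 1984), one-shot coupling (Roberts and Rosenthal, 2002), and martingale concentration for contracting Markov chains (Kontorovich and Ramanan, 2008). The versions we need are proved below.

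## 6 Conclusion and Discussion

We showed that exact Gaussian composition gives the worst-case noise variance of DP-CD up to the factor $(2+2\gamma\mu)/(2+\gamma\mu)$. This factor is less than $2$, and it tends to $1$ with weak regularization or small steps.

We do not know whether this remaining factor can be saved. Our theorem treats periods $K$ proportional to $p$, and the exponent $C_0$ is large, so the result is asymptotic. The loss is also built for the given parameters of the algorithm. Better accounting may therefore be possible for narrower classes, and logistic regression and the LASSO are natural cases to study.

## A Proofs of Theorem 3.1 and Corollary 3.2

### A.1 The Loss

Set

$$
\lambda_0=\frac{\gamma\mu}{1+\gamma\mu},\qquad \lambda=\lambda_0+\frac{\eta\gamma}{4(1+\gamma\mu)}<1,\qquad \varsigma=\frac{\gamma\sigma}{M(1+\gamma\mu)}.
$$

Apply Proposition 4.1 with $\eta/20$ in place of $\eta$. For large $\Lambda$, the function $\phi_0=U-\frac{\lambda_0}2\|\cdot\|_2^2$ is strongly convex and satisfies $\nabla_{jj}^2\phi_0\le\gamma/(1+\gamma\mu)$. Let

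$$
\phi(x)=\min_{x'}\{\phi_0(x')+\Lambda\|x-x'\|_1\}.
$$

This function is convex and $\Lambda$-Lipschitz in each coordinate. Translating the minimizer shows that $\phi(x+v)+\phi(x-v)-2\phi(x)\le\sup_{x'}v^\top\nabla^2\phi_0(x')v$. Hence $\phi$ is differentiable and inherits the coordinate-wise smoothness bound. Its global smoothness is at most $p$ times larger, by a trace bound.

Wherever $\|\nabla\phi_0(x)\|_\infty\le\Lambda$, the minimizer is $x'=x$. Since $\phi\le\phi_0$, the two gradients agree at such points. On the event of Proposition 4.1, this covers every iterate.

Let $\Delta=(1+\eta/4)\nu_*\sqrt V/N$. For $d\in[-1,1]$, define

$$
\ell(w;d)=\sigma\varsigma\,\phi(w/\varsigma)-\frac{n\sigma\Delta}2\,d\sum_jw_j .
$$

Its coordinate-wise smoothness is at most $\frac\sigma\varsigma\cdot\frac\gamma{1+\gamma\mu}=M$. The fraction in (3) equals $1-\lambda_0/2$, and $1-\lambda/2\ge(1-\eta/4)(1-\lambda_0/2)$. Therefore

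$$
\frac{n\sigma\Delta}{2L}=\Big(1+\frac\eta4\Big)\frac\sigma{\sigma_*}\sqrt{\frac VN}\le\Big(1+\frac\eta4\Big)\sqrt{\frac{1-\eta}{1-\eta/4}}\le1-\frac\eta8 .
$$

Together with $\sigma\Lambda\le\eta L/8$, this shows that the loss is admissible.

### A.2 The Test

Take $D=(-1,1,0,\dots,0)$ and $D'=(1,1,0,\dots,0)$, and start at $\varsigma x^0$. On $D$, in the variable $x=\theta/\varsigma$, the update reads

$$
x_J\leftarrow(1-\lambda_0)x_J-\nabla_J\phi(x)+\xi .
$$

On the event of Proposition 4.1, this run coincides with the chain of Section 4.1. The run on $D'$ is the same function of $(J_t,\xi_t)_t$, but with $\xi_t\sim\mathcal N(\Delta,1)$. Call the two laws $\mathbb P$ and $\mathbb P'$.

Let $Z=\sum_t\omega_t\xi_t/\|\omega\|_2$, with $Z=\xi_0$ if $\omega=0$, and let $\widehat Z=\widehat Y(w_{priv}/\varsigma)/\sqrt V$. Set $\iota=\eta\nu_*/24$. For large $C$, we have $\iota\ge6/\Lambda$.

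Let $\mathcal E$ be the event of Proposition 4.1 intersected with $\{|Z|\le\Lambda\}$. On $\mathcal E$ we have $|\widehat Z-Z|\le6/\Lambda\le\iota$, and $\mathbb P(\mathcal E^c)\le2e^{-\Lambda}$. The likelihood ratio $d\mathbb P'/d\mathbb P$ has second moment $e^{N\Delta^2}\le e^{13}$. By Cauchy–Schwarz, $\mathbb P'(\mathcal E^c)=O(e^{-\Lambda/2})$.

Given the coordinates $(J_t)$, the variable $Z$ is normal with variance $1$. Its mean is $0$ under $\mathbb P$. When the bounds on $\omega$ hold, its mean under $\mathbb P'$ is at least $(1+\eta/8)\nu_*=\nu_*+3\iota$. So the event $E=\{\widehat Z>t_*+\iota\}$ satisfies

$$
\mathbb P'(E)-e^\epsilon\mathbb P(E)\ge\overline\Phi(t_*-\nu_*-\iota)-e^\epsilon\overline\Phi(t_*)-O(e^{-\Lambda/2}).
$$

By (2) and $\nu_*<2$, we have $-1\le t_*-\nu_*\le\sqrt{2\log(1/\delta)}$. The normal density is thus at least $c\delta$ on $[t_*-\nu_*-\iota,\,t_*-\nu_*]$. The right-hand side above is then at least $\delta+c\delta/\Lambda-O(e^{-\Lambda/2})$. For large $C$ this exceeds $\delta$, because $\delta\ge e^{-\Lambda/4}$. ∎

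### A.3 Proof of Corollary 3.2

Theorem 3.1 gives $\sigma^2\ge\sigma_*^2/4$. With probability at least $c$, the last update of a given coordinate falls in the first half of the last epoch. That coordinate of $w_{priv}$ is then a function of earlier randomness plus an independent Gaussian of variance at least $\varsigma^2/4$.

Hence $\mathbb E\|w_{priv}-w^*\|_2^2\ge cp\varsigma^2$, where $w^*$ minimizes $F$. Strong convexity gives the claim. ∎

## B Proof of Lemma 4.2

For constant $a$ the system is affine. Let $\pi_0$ be the slope of $Q(0)\mapsto S(1)$. Define $I$ so that adding a source $j(s)$ to $\Sigma$ adds $\int Ij$ to $S(1)$.

First take $a=0$. Then (4) gives the second moments of a scalar $X$ that jumps to $(1-\lambda)X+\xi$ at the times of a Poisson process of rate $\rho$, and $S(1)=\mathbb E(\int_0^1X)^2$. If $n(s,t)$ counts the jumps in $(s,t]$, then

$$
\pi_0=\mathbb E\Big(\int_0^1(1-\lambda)^{n(0,t)}dt\Big)^2\in(0,1),
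$$

$$
I(s)=\rho\,\mathbb E\Big(\int_s^1(1-\lambda)^{n(s,t)}dt\Big)^2\ge\rho e^{-\rho}(1-s)^2 .
$$

So there is a unique fixed point $\bar Q(0)$, and it is positive. If $Q(0)=Q_\infty:=1/(\lambda(2-\lambda))$, then $Q$ is constant and Jensen's inequality gives $S(1)<Q_\infty$, strictly. Hence $\bar Q(0)<Q_\infty$, and $\bar Q'=\rho(1-\bar Q/Q_\infty)>0$ on $[0,1]$.

By continuity, and by compactness in $\rho$, the bounds on $\pi_0$, $\bar Q$ and $\bar Q'$ hold uniformly for small $a$. Taking $a>0$ adds the nonnegative source $a\lambda^2Q/(2-a)$ to the homogeneous system. This can only increase $I$.

Now perturb $a$ by $\alpha G$. To first order, this adds the source $\alpha j_0G$, where $j_0=2(1+\lambda^2\bar Q)/(2-a)^2\ge1/2$. The first-order change $\alpha\widehat Q$ of $Q$ solves

$$
\widehat Q'=\rho\Big(j_0G-\Big(2\lambda-\frac{2\lambda^2}{2-a}\Big)\widehat Q\Big),
$$

and $S(1)$ changes by $\alpha(\pi_0\widehat Q(0)+\int Ij_0G)$. Gronwall's inequality bounds the remainders by $O(\alpha^2)$.

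Let $\widetilde Q$ be the solution for $G\equiv1$ with $\widetilde Q(0)=\int Ij_0/(1-\pi_0)$. It is bounded below by a positive constant. Then $u=\widehat Q/\widetilde Q$ satisfies (5) with $\kappa=\rho j_0/\widetilde Q$ and $\pi=Ij_0/\widetilde Q(0)$. The derivative bounds follow from the smooth dependence of linear equations on their parameters. ∎

## C Proof of Proposition 4.1

A quantity is *negligible* if it is at most $\Lambda^{O(1)}p^{-1/4}$, with an exponent that does not depend on $C_0$. We choose $C_0$ last, so negligible quantities are smaller than every negative power of $\Lambda$ that we use.

We write *w.o.p.* for "with probability $1-O(e^{-c\Lambda^2})$". Since $N\le e^\Lambda$, such statements survive union bounds over $N^{O(1)}$ events. We let the chain run for $T^2$ epochs, although only the first $T$ are used by the algorithm.

### C.1 Derivatives of the Potential

Where $u_i$ is not locally zero, $Q_0$ and $Q_i$ are bounded. Hence $\|\nabla u_i\|_2=O(1/(\alpha\sqrt q))$ and $\|\nabla^2u_i\|=O(1/(\alpha^2q))$, and both are at most $1$. The first two derivatives of $\zeta$ are $O(1)$.

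The last term $\Pi$ of (8) therefore satisfies

$$
|v^\top\nabla^2\Pi\,v|\le\alpha\Lambda^{O(1)}\Big(\|v\|_2^2+\sum_i\langle\mathbf 1_{B_i},v\rangle^2\Big).
$$

The prefactor is less than $a$, which proves item 1.

When $|aR_i|\le1$ and $j\in B_i$, we have

$$
\nabla_jU=\lambda x_j+(a+\alpha G_i)R_i+g_j,
$$

where $G_0=0$ and $g_j$ collects the terms in which $G$ is differentiated. Outside the blocks, $\nabla_jU=\lambda x_j+g_j$. The chain rule gives:

- $|g_j|\le\Lambda^{O(1)}/p$ on the blocks, if $|x_j|\le\Lambda$;
- $|g_j|\le\Lambda^{O(1)}\alpha/\sqrt p$ on the sensor, everywhere;
- $|g_p|\le\Lambda^{O(1)}\alpha$, everywhere.

### C.2 The Iterates Stay Bounded

**Lemma C.1.** *W.o.p., all iterates satisfy $\|x\|_\infty\le\Lambda$, $\max_i|aR_i|\le1$ and $|z|\le\Lambda$.*

*Proof.* Stop the chain when one of the first two bounds fails. W.o.p., all $|\xi_t|\le\lambda\Lambda/2$. An updated coordinate then has size at most $(1-\lambda)\Lambda+2+\lambda\Lambda/2\le\Lambda$. Averaging preserves this bound.

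Condition on the group of coordinates to which each $J_t$ belongs. An update in a block changes its sum $R$ to

$$
(1-a)R+\big[\xi-\lambda(x_J-R/q)\big]+\text{negligible}.
$$

The bracket is a martingale difference with sub-Gaussian parameter $O(\Lambda)$. Its sums with geometric weights have parameter $O(\Lambda/\sqrt a)=O(\Lambda^4)$. So w.o.p., after $k$ updates of the block in an epoch,

$$
|R|\le(1-a)^k|R_{\rm start}|+\Lambda^5+1.
$$

W.o.p., the block receives at least $3/a$ updates in the first quarter of each epoch. The averaged value then has size at most $|R_{\rm start}|/2+\Lambda^5+1$. By induction, $|R|\le4\Lambda^5<1/a$ throughout, and the chain is never stopped.

Let $x^\circ$ be the sensor run with the same randomness but with $g=0$, and let $z^\circ$ be its normalized sum. Deterministically,

$$
\max_{j\in B_*}|x_j-x_j^\circ|\le\Lambda^{O(1)}\alpha/\sqrt p.\tag{9}
$$

Given $(J_t)$, the coordinates of $x^\circ$ are independent centered Gaussians. Their variances are at most $1/(\lambda(2-\lambda))$, because both updates and averaging preserve this bound. Thus $|z^\circ|\le\Lambda/2$ w.o.p., and (9) gives the bound on $z$. ∎

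This proves the bounds on the iterates in item 2.

### C.3 The Blocks Follow the Moment Equations

Given $\varepsilon_0$, call an epoch *regular* if the following hold during it and at its restart:

- the bounds of Lemma C.1 hold;
- $Q_0$ is within $\varepsilon_0$ of $\bar Q(s)$, and each $u_i$ is within $\varepsilon_0$ of $[0,1]$;
- each $u_i$ is within $\varepsilon_0$ of the solution of (5) started from its value at the beginning of the epoch, where $G(s)$ is the value of $G_i$ at step $\lfloor Ks\rfloor$.

**Lemma C.2.** *For some negligible $\varepsilon_0$, w.o.p. all epochs are regular.*

*Proof.* Fix a block $B_i$ and an epoch, write $a_t=a+\alpha G_i$, and stop if a bound of Lemma C.1 fails. The vector $\bar x$ is a convex combination of iterates, so it obeys the same bounds.

Condition on the past and on $J\in B_i$. The increment $y=\xi-\lambda x_J-a_tR-g_J$ satisfies, up to $\Lambda^{O(1)}/p$,

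$$
\mathbb E[x_Jy]=-\lambda Q,\quad \mathbb E[\bar x_Jy]=-\lambda P,\quad \mathbb E[Ry]=-a_tR^2,\quad \mathbb E[y^2]=1+\lambda^2Q+a_t^2R^2 .
$$

The terms in $R^2$ cancel in the following combination. With the same error,

$$
\mathbb E\Big[y^2+\frac{a_t}{2-a_t}\big((R+y)^2-R^2\big)\Big]=\frac{2(1+\lambda^2Q)}{2-a_t}=\Sigma.\tag{10}
$$

The increments of $qQ$, $qP$ and $qS$ are, respectively,

$$
2x_Jy+y^2,\qquad \bar x_Jy+(1-s)(x_Jy+y^2),\qquad 2(1-s)\bar x_Jy+(1-s)^2y^2 .
$$

We replace $y^2$ in each of them by the bracket in (10), and bound the cost of doing so. A step outside the trigger changes $G$ by at most $\Lambda^{O(1)}/\sqrt p$. W.o.p., the trigger is updated at most $\Lambda^2$ times in the epoch. So the sequences $(1-s)^ma_t/(2-a_t)$, for $m=0,1,2$, have total variation at most $\Lambda^{O(1)}\sqrt p$. Since $R^2\le a^{-2}$, summation by parts shows that the replacement changes every partial sum by at most $\Lambda^{O(1)}\sqrt p$.

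The modified increments are sub-exponential with parameter $\Lambda^{O(1)}$. By Bernstein's inequality for martingales, their partial sums are w.o.p. within $\Lambda^{O(1)}\sqrt p$ of the sums of their conditional means. Each step hits the block with probability $q\rho/K$. Dividing by $q$, we find that $(Q,P,S)$ satisfies the integral form of (4) up to $\Lambda^{O(1)}p^{-1/2}=\Lambda^{O(1)}\alpha^2$.

By Gronwall's inequality and Lemma 4.2, the ratio $(Q_i-\bar Q(s))/(\alpha\widetilde Q(s))$ follows (5) with negligible error, provided it starts in $[-2,2]$. Since $\pi_0\le1-c$, these errors sum geometrically across epochs. By induction, the ratio stays negligibly close to $[0,1]$, and to $0$ when $i=0$. For $i\ge1$, it then differs negligibly from $u_i(x)$. ∎

A *stretch* consists of $\Lambda^{19}$ consecutive epochs. Let $C_1=\lceil3/\overline W\rceil$. A stretch is *regular* if all its epochs are regular and any $\Lambda^5$ consecutive epochs in it include $C_1$ consecutive epochs throughout which $\operatorname{dist}(x_p,\mathbb Z)\le\Lambda^{-3}/2$.

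All stretches are regular w.o.p. Indeed, with conditional probability at least $c$, the trigger is updated exactly once in a given epoch, in its first half, and not at all in the next $C_1$ epochs. Its averaged value is then conditionally Gaussian with standard deviation in $[1/2,1]$. It lands in the required set with probability at least $c\Lambda^{-3}$. Any $\Lambda^5$ epochs contain $c\Lambda^5$ disjoint attempts.

### C.4 One Step of the Counter

Let $c_1=2\min(\pi_0,e^{-\int\kappa})$. For $l\ge1$, a state is *at vertex $l$* if

$$
c_1h\le|u_i-v_{l,i}|\le3h\ \text{ for }i=i_{l-1},\qquad |u_i-v_{l,i}|\le h/\Lambda^2\ \text{ for all other }i.
$$

The only state at vertex $0$ is $x^0$. *Hop $l$* begins with an epoch that starts at vertex $l$. It ends at the first restart after which $r_l\ge1-3h$.

Let $b_t$ be the value of $b$ at the phase of step $t$, and define the martingale differences

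$$
m_t=\mathbf 1_{\{J_t\in B_*\}}\big(\xi_t-\lambda x^t_{J_t}\big)+\lambda z^t/\sqrt p .
$$

An update changes $\sqrt p\,z$ by $m_t-\lambda z^t/\sqrt p-\mathbf 1_{\{J_t\in B_*\}}g_{J_t}$. Since $b$ vanishes near the endpoints, summation by parts over one epoch gives

$$
\sum_tb_tm_t=\frac1{\sqrt p}\sum_t\beta_tz^t+\sum_tb_t\mathbf 1_{\{J_t\in B_*\}}g_{J_t},\tag{11}
$$

where $\beta_t=\lambda b_t-p(b_t-b_{t-1})=\beta(s)+O(1/p)$.

Put $\Gamma=\Lambda K/(c_0\sqrt p)=\Theta(\Lambda\sqrt p)$. In a regular epoch, the definition of $\zeta$ and (11) give

$$
\int_0^1W(2+\zeta)=2\overline W+\Gamma^{-1}\sum_tb_tm_t+\text{negligible}.\tag{12}
$$

**Lemma C.3.** *If a regular stretch starts at vertex $l$, then hop $l$ lasts $n_l=\Theta(1/h)$ epochs and ends at vertex $l+1$. Moreover,*

$$
E_l:=2\overline W\Gamma n_l+\sum_{t\in\text{hop }l}b_tm_t-\frac\Gamma h\qquad\text{satisfies}\qquad|E_l|\le C_2\Lambda^6\sqrt p.\tag{13}
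$$

*Proof.* Write $r=r_l$, and call $\langle G-u,v_{l+1}-v_l\rangle$ the *drive*.

*The other bits are held.* Each epoch of the hop starts with $1-r>3h$. Since $G\in[0,1]^{2\Lambda}$, equation (5) gives $1-r\ge c_1h$ during that epoch and after its restart.

We show by induction over the steps that $G_i=v_{l,i}$ for all $i\ne i_l$. As long as this holds, (5) gives

$$
|u_i-v_{l,i}|\le3h\pi_0^k+\text{negligible}\tag{14}
$$

once $k$ epochs have been completed.

Suppose that some rule $l'$ applies at a point of the averaging cube. If $i_{l'}=i_l$, alignment forces $l'=l$. Otherwise, alignment and $1-r\ge c_1h$ force $|r|\le2h/\Lambda$. The point is then at $\ell_\infty$ distance less than $4h$ from $v_l$, so $v_l$ is an endpoint of edge $l'$. It cannot be the final endpoint, since the rule requires $r_{l'}\le1-4h$. Thus again $l'=l$. Both rule $l$ and rounding return $v_{l,i}$ for $i\ne i_l$, which completes the induction.

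*Departure.* By (14), the whole averaging cube is aligned after $k_1=O(\log\Lambda)$ epochs, and it stays aligned. While $r\le1/4$, the drive is at most $4h$, so $r$ increases by $O(h)$ per epoch.

Within $\Lambda^5$ further epochs, the trigger stays on for $C_1$ epochs. Near $v_l$, the drive is then at least $h$. By (6), each such epoch increases $r$ by at least $\overline Wh$, up to a negligible error.

Let $k_2\ge k_1$ be the first epoch that starts with $r\ge2h$. We have shown that $k_2=O(\Lambda^5)$, and that $r=O(h\log\Lambda)$ at that time.

*Travel.* Let $C_3$ be a large constant. If an epoch from $k_2$ on starts with $r\in[2h,1-C_3h]$, then $r$ stays in $[3h/2,1-5h]$ throughout it, and the drive is exactly $h(2+\zeta)$. By (6), the epoch increases $r$ by

$$
h\int_0^1W(2+\zeta)+\text{negligible},
$$

where the integral lies in $[\overline W,3\overline W]$.

*Arrival.* Afterwards, the drive is an average of values that are at least $h/2$ (from rule $l$) or at least $c_1h$ (from rounding). So the hop ends within $O(1)$ further epochs. By (14) and $c_1h\le1-r\le3h$, it ends at vertex $l+1$.

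The travel epochs cover a distance $1-O(h\log\Lambda)$, and there are $O(\Lambda^5)$ other epochs. The integrals $\int W(2+\zeta)$ over all epochs of the hop therefore sum to $1/h+O(\Lambda^5)$. This gives $n_l=\Theta(1/h)$, and (12) gives (13). ∎

### C.5 Successive Hops Are Weakly Dependent

Summing the bound (13) directly would give an error linear in $T$. We now show that the errors concentrate.

Call a state *typical* if a stretch started from it is regular with probability at least $0.99$. By the Markov property and Markov's inequality, w.o.p. every stretch of the run starts at a typical state. Let $\mathcal G_l$ be the set of typical states at vertex $l$.

**Lemma C.4.** *Let $l\ge1$. Two chains started in $\mathcal G_l$ can be coupled so that, with probability at least $1/2$, both stretches are regular and hop $l$ ends at the same state in both.*

*Proof.* We compare each chain, over $\Lambda^2$ epochs, with the *linear chain* whose gradient is $Hx$, where

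$$
H=\lambda I+\sum_{i=0}^{2\Lambda}(a+\alpha v_{l,i})\mathbf 1_{B_i}\mathbf 1_{B_i}^\top,\qquad v_{l,0}=0 .
$$

We have $H\succeq\lambda I$, $H_{jj}\le1$ and $\|H\|\le p$.

*The counter pauses.* Let $k_0=\lfloor c\log\Lambda\rfloor$ with $c$ small. With probability $1-o(1)$, the trigger is updated during the first $k_0$ epochs.

After an update of the trigger at phase $s$, the values $x_p$ and $\bar x_p$ are conditionally Gaussian with standard deviations $1$ and $1-s$. One of them is within $2\Lambda^{-3}$ of $\mathbb Z$ with probability $O(\min(1,\Lambda^{-3}/(1-s)))$. Each step updates the trigger with probability $1/p$. Summing over $\Lambda^2$ epochs, this happens at some update with probability $O(\Lambda^{-1}\log\Lambda)$.

Suppose that the early update occurs, that no update lands near $\mathbb Z$, and that the stretch is regular. We claim by induction that $G=v_l$ in a neighborhood of each iterate. As long as this holds, $|r_l|\le2h/\Lambda^2$, so only the second case of rule $l$ could apply. During the first $k_0$ epochs, bit $i_{l-1}\ne i_l$ is at distance $\Omega(\pi_0^{k_0}h)\ge2h/\Lambda$ from its target, so alignment fails. After that, the trigger is off. This proves the claim.

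Each chain therefore coincides with its linear chain for $\Lambda^2$ epochs with probability at least $0.99-o(1)$.

*Linear chains merge.* First run the two linear chains with common randomness. An update decreases the squared $H$-norm of their difference $e$ by $(2-H_{JJ})(He)_J^2$, whose mean is at least $\frac\lambda p\|e\|_H^2$. By convexity, each epoch and its restart contract $\mathbb E\|e\|_H^2$ by a factor $1-c$. After $\lfloor\Lambda^2/2\rfloor$ epochs, the difference $e^0$ thus has expected norm $O(e^{-c\Lambda^2})$.

From then on, we keep the same coordinate choices and prescribe the difference between the two increments. At the first update of coordinate $j$, at phase $s$, we prescribe $-e^0_j/(1-s)$. At its other updates, we prescribe zero. The next restart then cancels coordinate $j$ of the difference, and it remains zero.

Since $1-s\ge1/K$, each prescription requires shifting a standard Gaussian by at most $2pK\|e^0\|_2$. A maximal coupling fails with probability at most this shift. W.o.p., all coordinates are updated in the remaining epochs. So the linear chains meet with probability $1-o(1)$.

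*Conclusion.* After $\Lambda^2$ epochs, the laws of the two true chains are at total variation distance at most $0.02+o(1)$. Couple them maximally at that time, and use common randomness afterwards. With probability at least $0.9$, they have met and both stretches are regular. By Lemma C.3, neither hop has ended by then, so both end at the same state. ∎

Define a Markov chain $X_l\in\mathcal G_l$ and errors $E'_l$, starting from $X_0=x^0$. Run hop $l$ from $X_l$. If it ends in $\mathcal G_{l+1}$ within one stretch and obeys (13), let $X_{l+1}$ be its final state and set $E'_l=E_l$. Otherwise, let $X_{l+1}$ be a fixed element of $\mathcal G_{l+1}$ and set $E'_l=0$.

We need only $\bar l=O(Th)<2^{2\Lambda}-1$ hops to pass epoch $T$, and $(\bar l+1)\Lambda^{19}\le T^2$. W.o.p., the true run falls in the first case for all these hops. In particular, the sets $\mathcal G_l$ are nonempty.

By Lemma C.4, each transition of $(X_l)$ contracts total variation by $1/2$. Write $B=C_2\Lambda^6\sqrt p$. The Doob martingale of $\sum_{k<l}E'_k$ then has increments at most $2B+2B\sum_{k\ge0}2^{-k}=6B$. Let $\bar E_l=\mathbb E\sum_{k<l}E'_k$. Azuma's inequality gives, w.o.p. and for all $l\le\bar l$,

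$$
\Big|\sum_{k<l}E_k-\bar E_l\Big|=O\big(\Lambda B\sqrt{Th}\big)=O\big(\sqrt N/\Lambda^2\big).\tag{15}
$$

### C.6 Decoding the Output

Let $v_{\hat l}$ be a vertex nearest to $u(x^N)$, and define

$$
\widehat Y(x^N)=\hat l\,\Gamma/h+\bar E_{\hat l}-2\overline W\Gamma T,
$$

with $\widehat Y=0$ if $\hat l>\bar l$.

If hop $l$ is in progress at time $N$, then $\hat l\in\{l,l+1\}$. The first $\hat l$ hops therefore end within $\Lambda^{19}$ epochs of $T$. By (12), each epoch contributes $O(\Gamma)$ to the first two terms of (13). Summing (13) and using (15), we obtain w.o.p.

$$
\Big|\widehat Y(x^N)-\sum_{t<N}b_tm_t\Big|=O\big(\sqrt N/\Lambda^2+\Lambda^{20}\sqrt p\big)=O\big(\sqrt N/\Lambda^2\big).
$$

Define $m_t^\circ$ as $m_t$, with $x^\circ$ in place of $x$. By (9), the variables $m_t-m_t^\circ$ are negligible martingale differences. Azuma's inequality then gives $|\widehat Y(x^N)-Y|\le\sqrt N/\Lambda$ w.o.p., where

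$$
Y=\sum_{t<N}b_tm_t^\circ=\frac1p\sum_{t<N}\beta_t\sum_{j\in B_*}x_j^{\circ,t}.\tag{16}
$$

The second equality is (11) with $g=0$.

### C.7 The Weights

By (16), $Y=\sum_t\omega_t\xi_t$ with

$$
\omega_t=\mathbf 1_{\{J_t\in B_*\}}\,\frac1p\sum_{t<t'<N}\beta_{t'}\Theta(t',t).
$$

Here $\Theta(t',t)\in[0,1]$ is the coefficient of $\xi_t$ in $x^{\circ,t'}_{J_t}$. It depends only on $J_t,\dots,J_{t'-1}$.

**Means.** Set every $\xi_t$ to $1$ in the first form of (16). The other terms of $m_t^\circ$ still have conditional mean zero, so

$$
\mathbb E\sum_t\omega_t=\frac{|B_*|}p\sum_tb_t\ge(1-3\eta/4)N .
$$

Let $V=\mathbb E\sum_t\omega_t^2=\mathbb EY^2$. By Cauchy–Schwarz, $V\ge N/4$. Martingale orthogonality and the variance bound in the proof of Lemma C.1 give

$$
V=\sum_tb_t^2\,\mathbb E(m_t^\circ)^2\le N\Big(1+\frac{\lambda^2}{\lambda(2-\lambda)}\Big)=\frac{2N}{2-\lambda}.
$$

**Concentration.** Each complete epoch multiplies the mean of $\Theta$ by $\frac1K\sum_{k=1}^K(1-\lambda/p)^k\le1-c$. Truncating each $\omega_t$ at lag $K\Lambda^2$ therefore changes $\sum_t\omega_t$ and $\sum_t\omega_t^2$ by $O(e^{-c\Lambda^2})$ in $L^1$.

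The truncated weights are $O(\Lambda^2)$, and they are independent within each residue class of $t$ modulo $K\Lambda^2$. We apply Hoeffding's inequality to each class. W.o.p., both sums are then within $O(N\Lambda^6/\sqrt T)\le N/\Lambda^2$ of their means. This completes item 2 and the proof of Proposition 4.1. ∎
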